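# Sharp iteration counts for feasible direction methods on smooth nonconvex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the step-length algorithms analyzed by Daniel, we count the iterations at which a stationarity measure exceeds $\varepsilon$. The classical bound is $O(\varepsilon^{-2})$. Let $f$ be of class $C^k$, $k\ge2$, on a convex body in $\mathbb R^d$, $d\ge2$, which is semialgebraic or is defined by convex $C^k$ inequalities with a Slater point. For gradient-related directions, including variable metric projected gradients, we replace the exponent $2$ by $\min\{2,1+\frac{d-1}{k-1}\}$. If $k\ge3$ and a Goldstein or Armijo search covers the whole feasible segment, we obtain $\min\{2,1+\frac{d-2}{k-1}\}$. Both bounds hold, up to logarithmic factors, for conditional gradients on polytopes. The first exponent is best possible for the Lipschitz step, and the second for the Goldstein rule.

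## 1. Introduction

Daniel [8] proved for two kinds of step-length algorithm, and for general feasible directions $p_n$, that $\langle\nabla f(x_n),p_n\rangle$ tends to zero. For a Lipschitz gradient and bounded directions, his argument shows that this quantity exceeds $\varepsilon$ in modulus at most $O(\varepsilon^{-2})$ times. This is still the standard bound for nonconvex problems [3, 14]; see [11] for a refinement from $O$ to $o$. The exponent cannot be lowered if the iterates may escape to infinity [6] or the dimension may grow with $1/\varepsilon$ [5]. Better rates are known for convex functions [3, 15], under Kurdyka–Łojasiewicz or definability assumptions [2, 12], which even a $C^\infty$ function need not satisfy, and for special algorithms in low dimension [4, 16]. We determine the exponent for the classical algorithms when the feasible set is bounded, the dimension is fixed, and only a bound on $k$ derivatives of $f$ is assumed.

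Unless otherwise stated, $C\subset\mathbb R^d$ is compact and convex with nonempty interior and diameter $D$, the integers $d$ and $k$ are at least $2$, and $f$ is of class $C^k$ near $C$ with
$$\|\nabla^jf(x)\|\le B\qquad(x\in C,\ 1\le j\le k).\tag{1.1}$$
The letters $K$ and $c$ denote positive constants, which may change from line to line. They depend only on $C$, $k$, $B$ and the parameters of the algorithm.

Let $\hat x$ be the projection of $x-\nabla f(x)$ onto $C$. We measure stationarity by
$$\chi(x)=\langle\nabla f(x),x-\hat x\rangle^{1/2},$$
which equals $\|\nabla f(x)\|$ when $x-\nabla f(x)\in C$. The vector $x-\nabla f(x)-\hat x$ lies in the normal cone $N_C(\hat x)$. Testing it against $x$ and against $y\in C$ gives
$$\|x-\hat x\|\le\chi(x)\le\|\nabla f(x)\|,\qquad
\langle\nabla f(x),x-y\rangle\le\chi(x)\bigl(\chi(x)+\|y-x\|\bigr).\tag{1.2}$$
We write $\chi_n=\chi(x_n)$ and $z_n=\langle-\nabla f(x_n),p_n\rangle$.

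**Definition 1.1.** Directions $p_n=x_n'-x_n$ are *feasible* if $x_n'\in C$ and $z_n\ge0$. Feasible directions are *gradient-related* if $z_n\ge\theta\chi_n(\chi_n+\|p_n\|)$ for a fixed $\theta>0$. They are *full* if $x_n'\in\partial C$ whenever $z_n>0$.

Without constraints, gradient-relatedness amounts to the usual angle and length conditions. It is preserved when $p_n$ is prolonged to the boundary of $C$. By Equation 1.2 we always have $z_n\le(B+D)\chi_n$, so a bound for $\chi_n$ is also a bound for Daniel's quantity $z_n$.

**Definition 1.2.** The set $C$ is *regular* if there are a closed convex semialgebraic set $S\subset\mathbb R^\ell$, a map $h$ of class $C^k$ near $C$ with $h(C)\subset S$, and a number $\kappa$, such that every $v\in N_C(x)$, $x\in C$, has the form $v=h'(x)^T\mu$ with $\mu\in N_S(h(x))$ and $\|\mu\|\le\kappa\|v\|$.

A semialgebraic $C$ is regular, with $S=C$ and $h$ the identity. So is a set defined by finitely many convex $C^k$ inequalities $h_i\le0$ with a Slater point, with $S$ the nonpositive orthant.

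Put
$$q(d)=\min\Bigl\{2,\ 1+\frac{d-1}{k-1}\Bigr\}.$$
For gradient-related directions on a regular set, we shall bound the number of $n$ with $\chi_n>\varepsilon$ as follows.

| Step-length | Further assumptions | Bound |
|---|---|---|
| Lipschitz rule | none | $K\varepsilon^{-q(d)}$ |
| range function rules | $k\ge3$, full directions | $K\varepsilon^{-q(d-1)}$ |

Thus a line search saves one dimension. For $d=k=3$ the two exponents are $2$ and $3/2$, and for $C^\infty$ data every exponent above $1$ is valid. We then treat conditional and projected gradients, and finally show that neither exponent can be lowered. Our hypotheses are stronger than those of [8], and some strengthening is unavoidable: by Theorem 6.1, a Lipschitz gradient alone allows no exponent below $2$ for the Lipschitz rule, even on a polygon.

## 2. Counting steps under the Lipschitz rule

In all the algorithms we take $t_n=0$ if $z_n=0$. As in [8], $x_{n+1}$ may be any point of $C$ with
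$$\Delta_n\equiv f(x_n)-f(x_{n+1})\ge\beta\,[f(x_n)-f(x_n+t_np_n)],$$
where $\beta\in(0,1]$ is fixed. The first rule is that of [8, Theorem 2.1].

**Rule L.** Let $L$ be a Lipschitz constant of $\nabla f$ on $C$ and let $\delta_1,\delta_2,\delta_3>0$. Take
$$t_n=\min\Bigl\{1,\frac{\gamma_nz_n}{\|p_n\|^2}\Bigr\},\qquad
\min\Bigl\{\delta_1,\frac{\delta_2\|p_n\|^2}{z_n}\Bigr\}\le\gamma_n\le\frac2L-\delta_3 .$$

Taylor's formula gives $\Delta_n\ge\beta t_nz_n(1-L\gamma_n/2)$. Hence $f(x_n)$ is nonincreasing and, when $z_n>0$,
$$\Delta_n\ge c\min\{z_n,\ z_n^2/\|p_n\|^2\}.\tag{2.1}$$
For gradient-related directions this yields $\Delta_n\ge c\chi_n^2$.

The classical bound divides the whole range of $f$ by $c\varepsilon^2$. We shall divide only the set of values taken at nearly stationary points. Suppose that $\Delta_n\ge\Delta>0$ for all $n$ in a set $I$. The values $f(x_n)$, $n\in I$, are then at least $\Delta$ apart. If they are covered by $N$ intervals of length $s$, it follows that
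$$\#I\le N(1+s/\Delta).\tag{2.2}$$

To find such intervals we use a standard fact of semialgebraic geometry.

> Let $Z_\omega$ be a semialgebraic family of sets and let $\phi_0,\dots,\phi_j$ be polynomials in $(\omega,\zeta)$. There is $N$ such that, for every $\omega$, the set $\phi_0(\omega,Z_\omega)$ is a union of at most $N$ points and open intervals with the following property. On each interval there is a $C^1$ curve $\zeta(s)\in Z_\omega$, with $\phi_0(\omega,\zeta(s))=s$, along which every $\phi_i$ is monotone.

Indeed, by definable choice $\zeta$ can be taken semialgebraic in $(\omega,s)$. By the monotonicity theorem, outside finitely many values of $s$ it is $C^1$ and each $\phi_i$ is locally constant or strictly monotone. By uniform finiteness the number of exceptional values is bounded in $\omega$. See [9, Chapters 3, 6, 7].

Part (b) of the next lemma is the local step in Yomdin's quantitative Sard theorem [18]. Part (a) extends it to constraints, combining his use of Taylor polynomials with the selection of a curve across the levels, as in [7, 13].

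**Lemma 2.1:** Let $Q$ be a cube of side $r\le1$. The values of $f$ on either of the following sets can be covered by $K$ intervals of length $r^k$.

(a) The set of $x\in Q\cap C$ with $\chi(x)\le r^{k-1}$, where $C$ is regular.

(b) The set of $x\in Q\cap X$ with $\|\nabla f(x)\|\le r^{k-1}$, where $X$ is any convex set on which the bounds of Equation 1.1 hold. Here $d=1$ is allowed, and $K$ depends only on $d,k,B$.

**Proof:** For (a), fix $x_Q\in Q\cap C$, and let $P$ and $H$ be the Taylor polynomials of degree $k-1$ of $f$ and $h$ at $x_Q$. For $x$ in the given set put $u=\hat x$ and $v=x-\nabla f(x)-u\in N_C(u)$. By Equation 1.2 and the Lipschitz continuity of $\nabla f$,
$$|f(x)-f(u)|\le K\chi(x)^2,\qquad\|\nabla f(u)+v\|\le K\chi(x).\tag{2.3}$$
Since $2k-2\ge k$ and $\|u-x_Q\|\le Kr$, we have $|f(x)-P(u)|\le Kr^k$.

Write $v=h'(u)^T\mu$ as in Definition 1.2, and put $y=h(u)$. As $\|v\|\le2B$, the triple $(u,y,\mu)$ belongs to the set $Z$ defined by
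$$y\in S,\qquad\mu\in N_S(y),\qquad\|u-x_Q\|\le Kr,\qquad\|\mu\|\le K,$$
$$\|H(u)-y\|\le Kr^k,\qquad\|\nabla P(u)+H'(u)^T\mu\|\le Kr^{k-1}.$$
These sets lie in one semialgebraic family, whose parameters are $x_Q$, the coefficients of $P$ and $H$, and the four right-hand sides. So the values of $P(u)$ on $Z$ form at most $K$ points and intervals. On each interval there is a $C^1$ curve in $Z$, with $P(u(s))=s$, along which the coordinates of $u$ and of $H(u)-y$ are monotone.

The function $\sigma\mapsto\langle\mu(s),y(\sigma)\rangle$ is maximal at $\sigma=s$, so $\langle\mu,\dot y\rangle=0$. Therefore
$$1=\langle\nabla P(u),\dot u\rangle
=\langle\nabla P(u)+H'(u)^T\mu,\dot u\rangle-\Bigl\langle\mu,\frac{d}{ds}\bigl(H(u)-y\bigr)\Bigr\rangle .$$
By monotonicity, the total variations of $u$ and $H(u)-y$ are at most $Kr$ and $Kr^k$. Integration shows that the interval has length at most $Kr^k$. Enlarging the points and intervals by $Kr^k$ and subdividing proves (a).

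For (b), use the same argument with $u=x$, omitting $y$, $\mu$ and $H$. Q.E.D.

**Theorem 2.1:** Let $C$ be regular, let $f$ satisfy Equation 1.1, and apply Rule L to gradient-related directions. Then
$$\#\{n:\chi_n>\varepsilon\}\le K\varepsilon^{-q(d)}\qquad(0<\varepsilon\le1).$$

**Proof:** Since $\Delta_n\ge c\chi_n^2$ and $f$ varies by at most $BD$, the count is at most $K\varepsilon^{-2}$. In particular, at most $K$ indices have $\chi_n>1/2$. By summation over dyadic values of $\varepsilon$, it now suffices to bound the number of indices with $\varepsilon/2<\chi_n\le\varepsilon$.

Put $r=\varepsilon^{1/(k-1)}\ge\varepsilon$ and cover $C$ by $Kr^{-d}$ cubes of side $r$. By Lemma 2.1(a) and Equation 2.2, the number of these indices with $x_n$ in a given cube is at most
$$K(1+r^k/\varepsilon^2)\le Kr/\varepsilon.\tag{2.4}$$
The total is at most $Kr^{1-d}/\varepsilon=K\varepsilon^{-1-(d-1)/(k-1)}$. Q.E.D.

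**Remark.** The theorem counts every index with $\chi_n>\varepsilon$, including those that occur after the tolerance is first met. It gives $\min_{j\le n}\chi_j\le Kn^{-1/q(d)}$, and $\sum\chi_n^s<\infty$ for every $s>q(d)$. The constant $K$ is not explicit and may grow rapidly with $d$ and $k$.

For linear constraints, the dimension can be replaced by the nullity of the Hessian. This gives a result in the Hilbert space setting of [8].

**Theorem 2.2:** Let $C$ be defined by finitely many continuous linear inequalities in a real Hilbert space. Let $f$ be of class $C^k$ near $C$ and bounded below on $C$, with $\nabla f$ Lipschitz on $C$. Put $C_0=\{x\in C:f(x)\le f(x_0)\}$, and assume the following for some $d\ge1$.

1) Every sequence in $C_0$ along which $\chi\to0$ has a convergent subsequence.

2) If $\bar x\in C_0$, $\chi(\bar x)=0$, and $E$ is the subspace orthogonal to the normals of any set of constraints active at $\bar x$, then the compression of $\nabla^2f(\bar x)$ to $E$ has closed range and a kernel of dimension at most $d$.

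Then the conclusion of Theorem 2.1 holds for Rule L and gradient-related directions, with $K$ depending also on $f$ and $f(x_0)$.

**Proof:** The bound $K\varepsilon^{-2}$ holds as before, so we may take $\varepsilon$ small. Fix $\bar x$ and $E$ as in 2), and let $\Pi_E$ denote orthogonal projection. Consider points $u\in\bar x+E$, in a small neighborhood of $\bar x$, with $\|\Pi_E\nabla f(u)\|\le K\varepsilon$. If $\Pi_E\nabla f(\bar x)\ne0$ there are none.

Otherwise split $E=E_0\oplus E_1$ into the kernel and the range of the compression, and write $u=\bar x+y+w$ accordingly. The inverse function theorem gives a $C^{k-1}$ solution $w(y)$ of $\Pi_{E_1}\nabla f(\bar x+y+w)=0$, and shows that $\|w-w(y)\|\le K\varepsilon$. The function $\phi(y)=f(\bar x+y+w(y))$ has gradient $\Pi_{E_0}\nabla f(\bar x+y+w(y))$, so it is of class $C^k$. Moreover
$$\|\nabla\phi(y)\|\le K\varepsilon,\qquad|f(u)-\phi(y)|\le K\varepsilon^2 .$$
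Apply Lemma 2.1(b) to $\phi$ on a small closed ball of $E_0$; the case $E_0=\{0\}$ is trivial. The values $f(u)$ are thereby covered by $Kr^{-d}$ intervals of length $r^k$, where $r=\varepsilon^{1/(k-1)}$.

By 1), the stationary points in $C_0$ form a compact set. Cover it by finitely many such neighborhoods, each valid for all choices of $E$ and meeting no constraint hyperplane that is inactive at its center. By 1) again, every $\hat x_n$ with $\chi_n\le\varepsilon$ lies in one of them. Let $E$ correspond to the constraints active at $\hat x_n$. Then Equation 2.3 gives $\|\Pi_E\nabla f(\hat x_n)\|\le K\varepsilon$ and $|f(x_n)-f(\hat x_n)|\le K\varepsilon^2$. Equation 2.2 and dyadic summation complete the proof. Q.E.D.

## 3. Counting steps under the range function rules

The second kind of algorithm tests the range function
$$g_n(t)=\frac{f(x_n)-f(x_n+tp_n)}{tz_n}.$$
Fix $\delta\in(0,\frac12]$ and $\alpha\in(0,1)$. The following are the algorithms of [8, Theorems 3.1 and 3.2] with a linear forcing function. They go back to Goldstein [10] and Armijo [1].

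**Rule G.** Take $t_n=1$ if $g_n(1)\ge\delta$. Otherwise take any $t_n\in(0,1)$ with $g_n(t_n)\ge\delta$ and $|g_n(t_n)-1|\ge\delta$.

**Rule A.** Take for $t_n$ the first of $1,\alpha,\alpha^2,\dots$ at which $g_n\ge\delta$.

Because of the freedom in $x_{n+1}$, our upper bounds also cover exact minimization over $0\le t\le1$. We first show that these rules take long steps where the Hessian is small.

**Lemma 3.1:** Rules G and A satisfy Equation 2.1. If moreover $k\ge3$, $0<\varepsilon\le1$, and $z_n\ge c_0\varepsilon\max\{\|p_n\|,\sqrt\varepsilon\}$, then
$$\Delta_n\ge\frac{c\,\varepsilon^2}{\|\nabla^2f(x_n)\|+\sqrt\varepsilon}.\tag{3.1}$$
Here $c$ depends only on $c_0,B,\alpha,\beta,\delta$, and Equation 1.1 is needed only on the segment $[x_n,x_n']$.

**Proof:** We have $\Delta_n\ge\beta\delta t_nz_n$, which proves both claims if $t_n=1$. Otherwise there is $t'\le1$ in $[t_n,t_n/\alpha]$ with $|g_n(t')-1|\ge\delta$. Put $s=t'\|p_n\|$ and $\sigma=z_n/\|p_n\|$. Then $\Delta_n\ge\alpha\beta\delta\sigma s$ and
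$$\delta\sigma s\le|f(x_n+t'p_n)-f(x_n)+t'z_n|.$$
The right side is at most $Bs^2/2$, which gives Equation 2.1.

If $k\ge3$, the right side is also at most $(\lambda+Bs)s^2/2$, where $\lambda=\|\nabla^2f(x_n)\|$. So either $s\ge\sqrt\varepsilon$ or $s\ge2\delta\sigma/(\lambda+B\sqrt\varepsilon)$. Since $\sigma\ge c_0\varepsilon$, Equation 3.1 follows in both cases. Q.E.D.

Theorems 2.1 and 2.2 therefore hold for these rules too. The further gain comes from the fact that nearly critical points with a large Hessian cannot be densely packed.

**Lemma 3.2:** Let $k\ge3$ and $0<\varepsilon\le1$. Let $X\subset\mathbb R^d$ be a convex set of diameter at most $D$ on which the bounds of Equation 1.1 hold. Suppose that for every $n\in I$ we have $x_n\in X$, $\|\nabla f(x_n)\|\le\varepsilon$, and Equation 3.1. Then
$$\#I\le K\varepsilon^{-1-(d-2)/(k-1)},$$
where $K$ depends only on $d,k,B,D$ and the constant in Equation 3.1.

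**Proof:** Take a grid of cubes of side $r=\varepsilon^{1/(k-1)}$, and note that $\varepsilon\le r^2$. In each cube $Q$ containing some $x_n$, $n\in I$, select one such point $y_Q$, and put $\lambda_Q=\|\nabla^2f(y_Q)\|$. The Hessian varies by at most $Kr$ on $Q\cap X$, so the indices belonging to $Q$ have $\Delta_n\ge c\varepsilon^2/(\lambda_Q+r)$. By Lemma 2.1(b) and Equation 2.2 their number is at most
$$K\Bigl(1+\frac{r(\lambda_Q+r)}{\varepsilon}\Bigr)\le K\,\frac{r(\lambda_Q+r)}{\varepsilon}.$$
There are at most $Kr^{-d}$ cubes. The required bound $Kr^{2-d}/\varepsilon$ will therefore follow from
$$\sum_Q\lambda_Q\le Kr^{1-d}.\tag{3.2}$$

For each $Q$ choose a coordinate vector $e_i$ with $\|\nabla^2f(y_Q)e_i\|\ge\lambda_Q/\sqrt d$. Put two cubes in the same group if they have the same $i$, lie in the same column of the grid parallel to $e_i$, and have positions in that column congruent modulo $2d+1$. There are at most $Kr^{1-d}$ groups.

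If $Q'$ is the successor of $Q$ in its group, then $y_{Q'}-y_Q=se_i+v$, where $v\perp e_i$, $s\ge2dr$, and $\|v\|\le\sqrt d\,r\le s/(2\sqrt d)$. Taylor's formula for $\nabla f$ gives
$$\frac{\lambda_Qs}{2\sqrt d}\le\|\nabla^2f(y_Q)(se_i+v)\|\le2\varepsilon+\frac B2\|se_i+v\|^2\le Ks^2 .$$
Thus $\lambda_Q\le Ks$. The numbers $s$ in one group add up to at most $D$, and the last cube has $\lambda_Q\le B$. Each group therefore contributes at most $K$ to Equation 3.2. Q.E.D.

**Theorem 3.1:** Let $C$ be regular, let $f$ satisfy Equation 1.1 with $k\ge3$, and apply Rule G or Rule A to full, gradient-related directions. Then
$$\#\{n:\chi_n>\varepsilon\}\le K\varepsilon^{-q(d-1)}\qquad(0<\varepsilon\le1).$$

**Proof:** As in Theorem 2.1, it suffices to show that at most $Kr^{2-d}/\varepsilon$ indices have $\varepsilon/2<\chi_n\le\varepsilon$, where $r=\varepsilon^{1/(k-1)}$.

The points of $C$ within distance $r$ of $\partial C$ are covered by $Kr^{1-d}$ cubes of side $r$. By Equation 2.4 they account for at most $Kr^{2-d}/\varepsilon$ indices.

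For any other such index, $\hat x_n$ is interior to $C$, because $\|x_n-\hat x_n\|\le\varepsilon\le r$. Hence $\|\nabla f(x_n)\|=\chi_n\le\varepsilon$. Fullness gives $\|p_n\|\ge r\ge\sqrt\varepsilon$, and gradient-relatedness gives $z_n\ge\theta\varepsilon\|p_n\|/2$. Lemmas 3.1 and 3.2 now apply. Q.E.D.

## 4. Conditional gradient directions

Here $x_n'$ is any minimizer of $\langle\nabla f(x_n),\cdot\rangle$ over $C$. Then $z_n$ is the Frank–Wolfe gap, for which the bound of [14] is $O(\varepsilon^{-2})$. These directions need not be gradient-related near the boundary. On a polytope we can compensate by stretching the thin regions next to the faces.

**Theorem 4.1:** Let $C$ be a polytope, let $f$ satisfy Equation 1.1, and use conditional gradient directions. For each of Rules L, G and A,
$$\#\{n:z_n>\varepsilon\}\le K\varepsilon^{-q(d)}\log^d(2/\varepsilon)\qquad(0<\varepsilon\le1).$$
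For Rules G and A with $k\ge3$, the exponent $q(d)$ may be replaced by $q(d-1)$.

**Proof:** Since $\|p_n\|\le D$ and $z_n\le BD$, Equation 2.1 gives $\Delta_n\ge cz_n^2$, and hence the bound $K\varepsilon^{-2}$. It remains to count the indices with $\varepsilon/2<z_n\le\varepsilon$ for small $\varepsilon$.

Write $C=\{x:s_i(x)\ge0\text{ for all }i\}$, with finitely many affine functions $s_i$. By the optimality of $x_n'$ and Carathéodory's theorem,
$$\nabla f(x_n)=\sum_{i\in A}\mu_i\nabla s_i,\qquad\mu_i\ge0,\quad s_i(x_n')=0\quad(i\in A),$$
for a set $A$ whose gradients $\nabla s_i$ are linearly independent. There are finitely many such sets, so $\mu_i\le K$. Also
$$z_n=\sum_{i\in A}\mu_is_i(x_n).$$
For $i\in A$ let $w_i$ be the least of $\varepsilon,2\varepsilon,4\varepsilon,\dots$ that is at least $s_i(x_n)$. Either $w_i=\varepsilon$ or $w_i<2s_i(x_n)$. In both cases
$$\mu_iw_i\le K\varepsilon.\tag{4.1}$$
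Classify the indices by $A$ and $(w_i)_{i\in A}$. There are at most $K\log^d(2/\varepsilon)$ classes, and we fix one.

Complete the functions $s_i$, $i\in A$, to an affine coordinate system depending only on $A$, and then replace each $s_i$ by $y_i=s_i/w_i$. Since $w_i\le K$, the linear part of the map $y\mapsto x$ has norm at most $K$. In the new coordinates, the convex set
$$X=\{x\in C:s_i(x)\le w_i\text{ for }i\in A\}$$
has diameter at most $K$, and the first $k$ derivatives of $f$ on it are bounded by $K$. It contains both $x_n$ and $x_n'$ for every index of the class. The partial derivatives of $f$ at $x_n$ are $\mu_iw_i$ for $i\in A$, and zero in the other coordinates. By Equation 4.1 the new gradient has norm at most $\varepsilon'=K_1\varepsilon$, for a constant $K_1$ independent of the class. We may assume $\varepsilon'\le1$.

Cover $X$ by cubes of side $(\varepsilon')^{1/(k-1)}$ in the new coordinates. Lemma 2.1(b) and Equation 2.2 show, as in Theorem 2.1, that the class has at most $K\varepsilon^{-1-(d-1)/(k-1)}$ members.

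The quantities $z_n$, $\Delta_n$ and $g_n$ do not depend on the affine coordinates. In the new ones $\|p_n\|\le K$ and $z_n\ge c\varepsilon'$. For Rules G and A with $k\ge3$, Lemmas 3.1 and 3.2 therefore apply on $X$ with tolerance $\varepsilon'$. They bound the size of the class by $K\varepsilon^{-1-(d-2)/(k-1)}$. Q.E.D.

On curved sets we obtain a weaker bound, which still improves the exponent $2$ whenever $k>d$.

**Proposition 4.1:** Let $C$ be regular and let $f$ satisfy Equation 1.1. For conditional gradient directions and each of the three rules,
$$\#\{n:z_n>\varepsilon\}\le K\varepsilon^{-1-q(d)/2}\qquad(0<\varepsilon\le1).$$

**Proof:** The bound $K\varepsilon^{-2}$ holds as above. By the choice of $x_n'$ we have $\chi_n^2\le z_n$. Apply Lemma 2.1(a) with $r^{k-1}=\sqrt\varepsilon$. By Equation 2.2, the number of indices with $\varepsilon/2<z_n\le\varepsilon$ is at most $Kr^{k-d}\varepsilon^{-2}=K\varepsilon^{-3/2}r^{1-d}$. Now sum over dyadic values of $\varepsilon$. Q.E.D.

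## 5. Projected gradient directions

In the variable metric method, $x_n'$ minimizes
$$\langle\nabla f(x_n),x-x_n\rangle+\tfrac12\langle W_n(x-x_n),x-x_n\rangle$$
over $C$. In the notation of [8], $W_n=A_n/\alpha_n$. We assume that the $W_n$ are symmetric and that $mI\le W_n\le MI$ with $m>0$. No relation between successive metrics is needed.

**Theorem 5.1:** Let $C$ be regular, let $f$ satisfy Equation 1.1, and use these directions. For each of Rules L, G and A,
$$\#\{n:\langle-\nabla f(x_n),x_n'-x_n\rangle>\varepsilon\}\le K\varepsilon^{-q(d)/2}\qquad(0<\varepsilon\le1).$$
If $k\ge3$ and Rule G or A is applied to $x_n'-x_n$ prolonged to the boundary of $C$, then $q(d)$ may be replaced by $q(d-1)$.

**Proof:** Let $p_n$ and $z_n$ refer to the unprolonged direction. For all $y\in C$ we have $\langle\nabla f(x_n)+W_np_n,\,y-x_n'\rangle\ge0$. The choices $y=x_n$ and $y=\hat x_n$ give
$$m\|p_n\|^2\le z_n,\qquad
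\chi_n^2\le z_n+\langle W_np_n,\hat x_n-x_n\rangle\le z_n+M\chi_n\sqrt{z_n/m}.$$
Hence $\|p_n\|$ and $\chi_n$ are both at most $K\sqrt{z_n}$. The directions and their prolongations are therefore gradient-related.

Conversely, Equation 1.2 gives $z_n\le\chi_n^2+\chi_n\sqrt{z_n/m}$, so $z_n\le K\chi_n^2$. Apply Theorems 2.1 and 3.1 with tolerance $c\sqrt\varepsilon$. Q.E.D.

**Remark.** For this quantity the classical count is $O(\varepsilon^{-1})$. For $C^\infty$ data the theorem gives every exponent above $1/2$.

## 6. The exponents are best possible

We construct a long valley of small slope. The self-similar arrangement follows the idea of Whitney's example [17], and long descent paths were used for lower bounds in [4, 16]. Here the valley must also hold a discrete iteration whose directions are slightly wrong.

Call $\{y_n\}$ an *$\eta$-orbit* of $F$ if
$$y_{n+1}=y_n-h_n\bigl(\nabla F(y_n)+b_n\bigr),\qquad\|b_n\|\le\eta\|\nabla F(y_n)\|,\qquad0<h_n\le\eta,$$
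and $\sum h_n=\infty$. We call $\sum_{j<n}h_j$ the time elapsed at index $n$. Every finite sequence of such steps can be continued to an $\eta$-orbit. Consequently, a statement that orbits remain in a region up to some index also applies to sequences whose steps have this form only while they are in that region.

**Lemma 6.1:** Let $d'\ge1$ and $0<q'<q(d')$. There are $\eta,c>0$, a point $y^-$, positive numbers $\varepsilon_J\to0$, and functions $F_J\in C^\infty(\mathbb R^{d'})$ with the following properties. The derivatives of $F_J$ of orders $1,\dots,k$ are bounded uniformly in $J$. Every $\eta$-orbit of $F_J$ starting at $y^-$ satisfies
$$\|y_n\|<1,\qquad\|\nabla F_J(y_n)\|\ge\varepsilon_J\qquad\text{for all }n\le c\,\varepsilon_J^{-q'}.$$

**Proof:** For $d'=1$ take $F_J(y)=-\varepsilon_Jy$ and $y^-=0$. Let $d'\ge2$. We may assume $k\ge d'$, since raising a smaller $k$ to $d'$ leaves $q(d')=2$ unchanged.

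*The basic function.* For small $\rho$, place $N\ge c(d')\rho^{-d'}$ disjoint closed balls of radius $2\rho$ in $\{\|y\|<1/4\}$, with centers $o_1,\dots,o_N$. Since $(k-1)q'<d'+k-2$, we can fix $\rho$ so small that
$$N\rho^{2-k}\ge\rho^{-(k-1)q'}.\tag{6.1}$$
Let $U_i$ and $V_i$ be the closed balls about $o_i$ of radii $\rho$ and $\rho/2$. Put
$$\Lambda(y)=-\langle e_1,y\rangle,\qquad y^\pm=\pm\tfrac34e_1,\qquad y_i^\pm=o_i+\rho y^\pm .$$

Take a smooth embedded curve $\Gamma$ that agrees with the positively oriented first axis in $\{\|y\|\ge1/3\}$. Require it to visit the balls of radius $2\rho$ in order, meeting each only in its diameter parallel to $e_1$, traversed in the direction $e_1$. For example, arrange the balls in rows, and let $\Gamma$ run through each row and return between the rows.

On $\Gamma$ choose a smooth function with negative derivative which equals $\Lambda$ in $\{\|y\|\ge1/3\}$ and has slope $-\rho^{k-1}$ on these diameters. This is possible because the available drop is $2/3$, while by comparison of volumes the diameters use only $4N\rho^k\le4\cdot8^{-d'}$.

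Extend it to $\Phi\in C^\infty(\mathbb R^{d'})$ such that $\nabla\Phi$ is tangent to $\Gamma$ along $\Gamma$, $\Phi=\Lambda$ in $\{\|y\|\ge1/2\}$, and $\Phi-\rho^{k-1}\Lambda$ is constant on each $U_i$. To do so, use a partition of unity to combine the prescribed affine functions, the extension that is constant along the normals of $\Gamma$, and zero away from $\Gamma$. The pieces that meet $\Gamma$ have the same values and gradients there. Thus $\Gamma$ is a trajectory of $\dot y=-\nabla\Phi(y)$.

*Making the valley attract.* Call the arcs of $\Gamma$ from $y^-$ to $y_1^-$, from $y_i^+$ to $y_{i+1}^-$, and from $y_N^+$ to $y^+$ the *legs*. They avoid all the $V_i$.

Let $\zeta\ge0$ be smooth, positive somewhere on each leg, and supported near $\Gamma$ in $\{\|y\|<1/2\}\setminus\bigcup U_i$. Add $\mu\,\zeta(y)\operatorname{dist}(y,\Gamma)^2$ to $\Phi$. This preserves all the properties above. The component $\xi$ normal to $\Gamma$ of a solution of the linearized flow satisfies
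$$\frac{d}{dt}\tfrac12\|\xi\|^2=-\langle\nabla^2\Phi\,\xi,\xi\rangle\le(K_0-2\mu\zeta)\|\xi\|^2,$$
with $K_0$ independent of $\mu$. Fix $\mu$ so large that $\|\xi\|$ is multiplied by at most $\rho/4$ along each leg. The same is then true along the whole arc from $y^-$ to $y^+$, since $\Phi$ is affine on the $U_i$.

Consider the map that follows the flow from a neighborhood of the initial point of a leg to the normal hyperplane at its end point. Its derivative at the initial point has norm at most $\rho/4$. For small $\tau\in(0,1/4)$, trajectories starting within $\tau$ of the initial point therefore stay near the leg and arrive within $\rho\tau/2$ of its end point.

Over these bounded times, Gronwall's inequality shows that an $\eta$-orbit differs from the trajectory with the same starting point by $O(\eta)$. Hence, for suitable $\eta\in(0,1)$ and $c_0>0$:

> An $\eta$-orbit of $\Phi$ that starts within $\tau$ of the initial point of a leg comes within $\rho\tau$ of its end point. Until then it satisfies $\|y_n\|<1$ and $\|\nabla\Phi(y_n)\|\ge c_0$, and it avoids the $V_i$. Apart from avoiding the $V_i$, the same holds for the whole arc from $y^-$ to $y^+$.

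*The recursion.* Put $F_0=\Phi$. Let $F_{J+1}=\Phi$ outside the $U_i$, and
$$F_{J+1}(y)=\Phi(o_i)+\rho^kF_J\Bigl(\frac{y-o_i}{\rho}\Bigr)\qquad(y\in U_i).$$
By induction, $F_J=\Lambda$ in $\{\|y\|\ge1/2\}$. So $F_{J+1}=\Phi$ outside the $V_i$, and $F_{J+1}$ is smooth. The rescaling multiplies derivatives of order $j\le k$ by $\rho^{k-j}\le1$, which gives the uniform bounds.

Put $\varepsilon_J=c_0\rho^{(k-1)J}$. We claim that every $\eta$-orbit of $F_J$ starting within $\tau$ of $y^-$ has an initial segment which ends within $\tau$ of $y^+$, lies in the open unit ball, has $\|\nabla F_J\|\ge\varepsilon_J$ throughout, and takes time at least $c_1(N\rho^{2-k})^J$, where $c_1>0$ is independent of $J$.

For $J=0$ this follows from the displayed statement and the boundedness of $\nabla\Phi$. Assume it for $J$. An orbit of $F_{J+1}$ follows the first leg to within $\rho\tau$ of $y_1^-$. In the coordinate $(y-o_1)/\rho$ it is then an $\eta$-orbit of $F_J$ with steps $\rho^{k-2}h_n$, for as long as it stays in $U_1$. By the induction hypothesis it crosses $U_1$ to within $\rho\tau$ of $y_1^+$. During the crossing its gradient has norm at least $\rho^{k-1}\varepsilon_J$, and the time spent is at least $\rho^{2-k}c_1(N\rho^{2-k})^J$. It then follows the next leg, and so passes through all $N$ balls and arrives near $y^+$. This proves the claim.

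By Equation 6.1 the time taken is at least $c\,\varepsilon_J^{-q'}$, and each step takes time at most $\eta$. Q.E.D.

**Theorem 6.1:** Let $d,k\ge2$. Consider the projected gradient method with $W_n=I$ and the conditional gradient method, both with $x_{n+1}=x_n+t_np_n$.

1) For every $q'\in(0,q(d))$ there are a polytope $C\subset\mathbb R^d$ and constants $B,c>0$ with the following property. For arbitrarily small $\varepsilon$ there are $x_0\in C$ and $f\in C^\infty$, satisfying Equation 1.1 and having a $1$-Lipschitz gradient, for which Rule L with $L=\gamma_n=1$ gives $\chi_n>\varepsilon$ for all $n\le c\,\varepsilon^{-q'}$. For conditional gradients, $z_n>\varepsilon$ as well.

2) For every $\delta\in(0,\frac12)$ and $q'\in(0,q(d-1))$, the corresponding statement holds for a sequence of steps admitted by Rule G. Here the projected gradient directions are prolonged to the boundary.

**Proof:** Apply Lemma 6.1 with $d'=d$ in case 1) and $d'=d-1$ in case 2). Take $\omega>0$ small in terms of $\eta$ and $\delta$. Choose $\nu\in(0,\eta/2]$ so that the derivatives of $\nu F_J$ of orders $1,\dots,k$ are at most $\omega/10$. Let $C$ be a polytope lying between the balls of radii $R$ and $R+1$ about the origin, with $R$ large.

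Suppose that $\|x_n\|\le2$ and $0<\|\nabla f(x_n)\|\le1$. The projected gradient direction is then $-\nabla f(x_n)$, and $\chi_n=\|\nabla f(x_n)\|$. The conditional gradient direction satisfies
$$z_n\ge(R-2)\|\nabla f(x_n)\|,\qquad R-2\le\|p_n\|\le R+3 .$$
For large $R$, both directions thus make an angle at most $\omega$ with $-\nabla f(x_n)$.

For 1), take $f=\nu F_J$ and $x_0=y^-$. The step $t_np_n$ is the orthogonal projection of $-\nabla f(x_n)$ onto the line spanned by $p_n$. So the iterates form an $\eta$-orbit of $F_J$ with $h_n=\nu$ while they are in the unit ball. Lemma 6.1 gives the result with $\varepsilon=\nu\varepsilon_J/2$.

For 2), write $x=(y,\xi)\in\mathbb R^{d-1}\times\mathbb R$ and take
$$f(y,\xi)=\nu F_J(y)+\tfrac12\xi^2 .$$
Put $v_n=\nu\nabla F_J(y_n)$, and start at $y_0=y^-$, $\xi_0=\|v_0\|$. Suppose that $\|y_n\|<1$, $v_n\ne0$, and
$$\bigl|\,|\xi_n|-\|v_n\|\,\bigr|\le\omega\|v_n\|.\tag{6.2}$$
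Choose $t_n$ so that $\xi_{n+1}=-\|v_n\|\operatorname{sign}\xi_n$. By the angle estimate,
$$t_np_n=-2(v_n,\xi_n)+O(\omega\|v_n\|),$$
with an absolute implied constant. In particular $0<t_n<1$ and $\|y_{n+1}-y_n\|\le3\|v_n\|$. Hence $\|v_{n+1}-v_n\|\le0.3\,\omega\|v_n\|$, and Equation 6.2 holds for $n+1$.

Taylor's formula gives
$$t_nz_n=(4+O(\omega))\|v_n\|^2,\qquad f(x_n)-f(x_{n+1})=(2+O(\omega))\|v_n\|^2 .$$
Thus $g_n(t_n)=\frac12+O(\omega)$ lies in $[\delta,1-\delta]$. At $t=1$ the last coordinate has modulus at least $R/2$, while $\nu F_J$ has changed by at most $R+3$. So $g_n(1)<0$ for large $R$, and Rule G admits $t_n$.

Finally, the steps of $\{y_n\}$ are those of an $\eta$-orbit of $F_J$ with $h_n=2\nu$. By Lemma 6.1 the construction continues for all $n\le c\,\varepsilon_J^{-q'}$, with $\|\nabla f(x_n)\|\ge\nu\varepsilon_J$. Q.E.D.

**Remark.** For $k\ge3$ and $d\le k$ we have $q(d-1)<q(d)$. On the examples of part 1), Rules G and A and exact minimization over the full segment therefore need fewer iterations than Rule L, by a power of $1/\varepsilon$. Part 2) uses the freedom of choice in Rule G. We have not shown that $q(d-1)$ is best possible for Rule A or for exact minimization taken separately. Nor have we shown that the logarithm in Theorem 4.1 is needed, or that the exponent in Proposition 4.1 is sharp.

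## References

1. Armijo, L., "Minimization of functions having Lipschitz continuous first partial derivatives," Pacific J. Math., vol. 16, 1–3 (1966).

2. Attouch, H., Bolte, J., Svaiter, B. F., "Convergence of descent methods for semi-algebraic and tame problems," Math. Program., vol. 137, 91–129 (2013).

3. Bomze, I. M., Rinaldi, F., Zeffiro, D., "Frank–Wolfe and friends: a journey into projection-free first-order optimization methods," arXiv:2106.10261 (2021).

4. Bubeck, S., Mikulincer, D., "How to trap a gradient flow," Proc. Conference on Learning Theory (2020).

5. Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A., "Lower bounds for finding stationary points I," Math. Program., vol. 184, 71–120 (2020).

6. Cartis, C., Gould, N. I. M., Toint, Ph. L., "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," SIAM J. Optim., vol. 20, 2833–2852 (2010).

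7. D'Acunto, D., Kurdyka, K., "Bounding the length of gradient trajectories," Ann. Polon. Math., vol. 127, 13–50 (2021).

8. Daniel, J. W., "Convergence of some gradient-like methods for constrained minimization," Computer Sciences Technical Report 65, University of Wisconsin (1969).

9. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press (1998).

10. Goldstein, A. A., "Minimizing functionals on normed linear spaces," SIAM J. Control, vol. 4, 81–89 (1966).

11. Gratton, S., Sim, C.-K., Toint, Ph. L., "Refining asymptotic complexity bounds for nonconvex optimization methods, including why steepest descent is $o(\epsilon^{-2})$ rather than $O(\epsilon^{-2})$," preprint (2024).

12. Josz, C., "Global convergence of the gradient method for functions definable in o-minimal structures," Math. Program., vol. 202, 355–383 (2023).

13. Kurdyka, K., "On gradients of functions definable in o-minimal structures," Ann. Inst. Fourier, vol. 48, 769–783 (1998).

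14. Lacoste-Julien, S., "Convergence rate of Frank–Wolfe for non-convex objectives," arXiv:1607.00345 (2016).

15. Salzo, S., "The variable metric forward-backward splitting algorithm under mild differentiability assumptions," arXiv:1605.00952 (2016).

16. Vavasis, S. A., "Black-box complexity of local minimization," SIAM J. Optim., vol. 3, 60–80 (1993).

17. Whitney, H., "A function not constant on a connected set of critical points," Duke Math. J., vol. 1, 514–517 (1935).

18. Yomdin, Y., "The geometry of critical and near-critical values of differentiable mappings," Math. Ann., vol. 264, 495–515 (1983).
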